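\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathsf E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sffamily Lipschitz Certificates for Convolutional ReLU Networks:\\
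The Gain Available from Shared Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combettes and Pesquet bound the Lipschitz constant of an $m$-layer network with separable activations by $\vartheta_m$, the supremum of the norms obtained by inserting diagonal slope operators between the weights. For fully connected ReLU networks, no bound that ignores the biases is smaller. We determine how much smaller such a bound can be for convolutional ReLU networks on $\ZZ^d$ with unit stride, cubic kernels of $k$ taps, one bias per channel, and $\ell^2$ norms. For fixed $m$ and $d$, the largest gain is $k^{(m-1)/2}$, up to powers of $\log k$ and to a null set of weights. With sufficiently many channels, there is a nonempty open set of weights on which $\vartheta_m$ exceeds the Lipschitz constant by this factor for every choice of the biases. Conversely, if each hidden layer has at least two channels then, for almost all weights, some biases bring the Lipschitz constant within this factor of $\vartheta_m$. When $m=2$, the converse holds for all weights. For each fixed kernel size $k\geq 3$, the largest gain is exponential in the depth. The examples apply to every certificate that uses only the range of slopes of each neuron, including LipSDP.
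\end{abstract}

\section{Introduction}

A Lipschitz constant of a neural network limits the effect that a perturbation of the input can have on the output, and it is therefore used to certify robustness. The simplest such certificate is the product of the norms of the weight operators \cite{Szeg14}. Combettes and Pesquet \cite{Comb20} obtained two better ones. The first, $\theta_m$, is valid for arbitrary averaged activation operators. The second, $\vartheta_m\leq\theta_m$, is valid for separable ones, and a related expression appears in \cite{Scam18}. Neither depends on the biases.

For a fully connected ReLU network, $\vartheta_m$ cannot be improved without looking at the biases, since suitable biases produce any prescribed set of active neurons. A main application of $\vartheta_m$ in \cite{Comb20} is, however, to convolutional networks, where all the neurons of a channel have the same bias. The argument then breaks down. The purpose of this paper is to find out by how much $\vartheta_m$ can be improved in that case. We work in the following setting.

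\begin{model}
\label{m:1}
Let $m\geq 2$, $d\geq 1$, $a\geq 1$, and $N_0,\ldots,N_m\geq 1$ be integers. Set $S=\{-a,\ldots,a\}^d$ and $k=(2a+1)^d$. The \emph{weights} are the entries of matrices $A_{i,s}\in\RR^{N_i\times N_{i-1}}$, where $1\leq i\leq m$ and $s\in S$. They define the convolutions
\begin{equation}
(W_ix)(t)=\sum_{s\in S}A_{i,s}\,x(t+s),\qquad t\in\ZZ^d.
\end{equation}
The \emph{biases} are vectors $b_i\in\RR^{N_i}$, $1\leq i\leq m-1$, which do not depend on the site $t$. Let $\rho\colon\xi\mapsto\max\{0,\xi\}$ act componentwise. For a bounded input $x\colon\ZZ^d\to\RR^{N_0}$, set
\begin{equation}
\label{e:net}
u_1=W_1x,\qquad u_{i+1}=W_{i+1}\,\rho(u_i+b_i)\quad(1\leq i\leq m-1),\qquad T_bx=u_m.
\end{equation}
Let $\Lip(T_b)$ be the supremum of $\|T_b(x+z)-T_bx\|/\|z\|$ over bounded $x$ and finitely supported $z\neq 0$, where $\|\cdot\|$ is the $\ell^2$ norm, and set
\begin{equation}
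L_m=\sup_b\Lip(T_b).
\end{equation}
\end{model}

By definition, $L_m$ is the best certificate that depends on the weights alone. The certificate of \cite[Theorem~5.2]{Comb20} is here
\begin{equation}
\label{e:vt}
\vartheta_m=\sup\|W_m\Lambda_{m-1}W_{m-1}\cdots\Lambda_1W_1\|,
\end{equation}
where each $\Lambda_i$ ranges over the diagonal operators with entries in $\{0,1\}$. The room for improvement is thus the ratio $\vartheta_m/L_m$. We prove the following.
\begin{itemize}
\item
For suitable numbers of channels, the ratio is at least $2^{-1-d/2}(c_d\sqrt k/\log k)^{m-1}$ on a nonempty open set of weights, where $c_d>0$ depends only on $d$.
\item
The exponent of $k$ is optimal. If each hidden layer has at least two channels then, for almost all weights, the ratio is at most $k^{(m-1)/2}$ times a factor which depends only on $(m,d,k)$ and is polylogarithmic in $k$. If $m=2$, it is at most $7\cdot 8^{d/2}\sqrt k$ for all weights.
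\item
The effect is present for the smallest kernels. Already with $3$ taps, or with $3\times 3$ taps, the ratio is at least $2^{-1-d/2}(\sqrt5-1)^{m-1}$ on a nonempty open set of weights, for suitable numbers of channels.
\end{itemize}

Much of the work since \cite{Comb20} concerns tractable certificates. It includes the semidefinite program LipSDP \cite{Fazl19}, its compositional \cite{Xu24} and convolutional \cite{Paul24} versions, and the bounds of \cite{Pint24} for other norms. These methods let the slope of each neuron vary independently, and so they cannot go below \eqref{e:vt} in the corresponding norm (see Remark~\ref{r:slope}). Multipliers that couple neurons having the same activation function were proposed in \cite{Fazl19}, but they were shown to be invalid in \cite{Paul22}. Exact methods such as that of \cite{Jord20} use the biases and take exponential time in the worst case.

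The closest earlier result that we know is in \cite[Section~2.2]{Kuan26}. It is shown there that changing only the biases of a fully connected network can move its Lipschitz constant from zero to the order of its width, so that semidefinite certificates are loose for particular biases. In our examples, they are loose for all biases simultaneously. Pairs of channels with a common filter and different biases were used in \cite{Trox26} to construct test instances for verifiers, and our examples also start from repeated filters. Their analysis relies on two classical tools, the dyadic argument of Rademacher and Menshov \cite{Kash89} and the Rudin--Shapiro polynomials \cite{Rudi59}. We know of no earlier estimate of $\vartheta_m/L_m$ for convolutional networks.

Section~\ref{sec:2} presents a small example, and Section~\ref{sec:3} expresses $L_m$ in terms of activation patterns. Lower bounds on $\vartheta_m/L_m$ are stated in Section~\ref{sec:4} and upper bounds in Section~\ref{sec:5}. The proofs are in the appendices.

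\section{Preview with three taps and four channels}
\label{sec:2}

\begin{example}
\label{ex:1}
Let $d=a=1$, set $(Dx)(t)=(x(t+1)-x(t-1))/2$, and consider the block
\begin{equation}
x\mapsto\rho(x+\beta_1)-\rho(x+\beta_2)+D\big(\rho(x+\beta_3)-\rho(x+\beta_4)\big),
\end{equation}
which acts on scalar signals. A composition of $m-1$ such blocks, each with its own biases, is an instance of Model~\ref{m:1} with four channels in each hidden layer. It satisfies
\begin{equation}
\vartheta_m=2^{m-1}\quad\text{and}\quad L_m\leq\varphi^{m-1},
\quad\text{where}\quad\varphi=\frac{1+\sqrt5}{2}.
\end{equation}
\end{example}

The reason is as follows. The derivative of a block has the form $M_1+DM_2$, where $M_1$ and $M_2$ are diagonal. In \eqref{e:vt}, their entries are arbitrary elements of $\{-1,0,1\}$. In the network, the sets $\{x+\beta_1>0\}$ and $\{x+\beta_2>0\}$ are nested. Hence $M_1$ cannot have entries of both signs, and neither can $M_2$. This restriction gains a factor of at least $2/\varphi=\sqrt5-1$ in each layer. We shall see that the factor can be nearly $\sqrt k$ for large kernels, and that the filters need not be repeated exactly.

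\section{Activation patterns of convolutional networks}
\label{sec:3}

\subsection{Notation}

Set $\HH_i=\ell^2(\ZZ^d;\RR^{N_i})$. The map $x\mapsto T_bx-T_b0$ sends $\HH_0$ to $\HH_m$. It is a network of the type studied in \cite[Theorem~5.2]{Comb20}, with $1/2$-averaged activation functions of the form $\rho(\cdot+\beta)-\rho(\beta)$ and a linear last layer. Since each output site depends on finitely many input sites, its smallest Lipschitz constant is $\Lip(T_b)$.

A \emph{neuron} is a triple $(i,c,t)$ consisting of a hidden layer $i\in\{1,\ldots,m-1\}$, a channel $c\in\{1,\ldots,N_i\}$, and a site $t\in\ZZ^d$. Given a bounded real function $\lambda$ on the neurons, we denote by $\Lambda_i$ the operator of multiplication by $\lambda_i(c,t)$ on $\HH_i$, and we set
\begin{equation}
J(\lambda)=W_m\Lambda_{m-1}W_{m-1}\cdots\Lambda_1W_1.
\end{equation}
A \emph{pattern} is such a function with values in $\{0,1\}$. Thus, $\vartheta_m$ is the supremum of $\|J(\lambda)\|$ over all patterns. The supremum is the same over functions with values in $[0,1]$ because, for finitely supported $z$, $\scal{y}{J(\lambda)z}$ depends on finitely many values of $\lambda$ and is affine in each of them. We write $1_E$ both for the characteristic function of a set $E$ and for multiplication by it.

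\subsection{Attainable patterns}

A pattern $\lambda$ is \emph{attainable} if there exist biases and a bounded input for which $\lambda_i(c,t)=1$ exactly when $u_{i,c}(t)+b_{i,c}>0$.

\begin{proposition}
\label{p:att}
In Model~\ref{m:1}, $L_m$ is the supremum of $\|J(\lambda)\|$ over the attainable patterns $\lambda$.
\end{proposition}

\begin{remark}
If each neuron had its own bias, every pattern would be attainable: take $x=0$ and choose the biases layer by layer. This is the folklore reason for which $\vartheta_m$ is the best bias-independent certificate of a fully connected ReLU network.
\end{remark}

\begin{remark}
\label{r:slope}
Call a certificate \emph{slope-based} if it remains valid when each neuron is given its own increasing nonexpansive activation function. Taking these functions to be $0$ or $\Id$ shows that such a certificate is at least $\vartheta_m$. The product of the norms, the constants $\theta_m$ and $\vartheta_m$ of \cite{Comb20}, and the semidefinite certificates with diagonal multipliers of \cite{Fazl19,Paul24,Xu24} are all slope-based.
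\end{remark}

\section{Networks on which slope-based certificates are loose}
\label{sec:4}

\begin{theorem}
\label{t:low}
Let $m$, $d$, and $a$ be as in Model~\ref{m:1}, and let $N_0=N_m=1$. Then there exist $N_1,\ldots,N_{m-1}\geq 2$ and a nonempty open set of weights on which
\begin{equation}
\vartheta_m>2^{-1-d/2}
\max\bigg\{\sqrt5-1,\;\frac{\sqrt k}{4\cdot 8^{d/2}(2+\log_2k)}\bigg\}^{m-1}L_m.
\end{equation}
The same inequality holds for every slope-based certificate in place of $\vartheta_m$.
\end{theorem}

The construction has three ingredients. The first reduces the problem to the design of a single filter bank. We call a family of sets \emph{nested} if any two of its members are comparable for inclusion.

\begin{proposition}
\label{p:bank}
Let $V_1,\ldots,V_N$ be scalar convolutions with kernels supported in $S$, and let $\gamma>0$ and $\Gamma>0$. Suppose that the following hold:
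\begin{enumerate}
\item
$\|\sum_cV_c1_{E_c}\|\leq\gamma$ for every nested family $(E_c)_{1\leq c\leq N}$ of subsets of $\ZZ^d$.
\item
There exist $e\colon\ZZ^d\to\{-1,1\}$ and $\mu_1,\ldots,\mu_N\colon\ZZ^d\to[0,1]$ such that $\sum_cV_c(\mu_ce)=\Gamma e$.
\end{enumerate}
Let $m\geq 2$ and $N_0=N_m=1$. Then there exist multiples $N_1,\ldots,N_{m-1}$ of $N$ and a nonempty open set of weights on which $\vartheta_m>2^{-1/2}\Gamma^{m-1}$ and $L_m<2^{(d+1)/2}\gamma^{m-1}$.
\end{proposition}

The second ingredient provides condition (i). It says that nested patterns exceed the natural bound for translation-invariant ones by at most a logarithmic factor.

\begin{proposition}
\label{p:rm}
Let $V_1,\ldots,V_N$ be scalar convolutions with kernels supported in $S$ and frequency responses $\widehat v_1,\ldots,\widehat v_N$, and let $(E_c)_{1\leq c\leq N}$ be nested. Then
\begin{equation}
\bigg\|\sum_{c=1}^NV_c1_{E_c}\bigg\|\leq(1+\log_2N)\sup_{\omega\in\RR^d}\sum_{c=1}^N|\widehat v_c(\omega)|.
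\end{equation}
\end{proposition}

The third is a bank of narrow-band filters. Unrestricted patterns can modulate one input into all the bands at once, which nested patterns cannot do.

\begin{example}
\label{ex:fejer}
Let $p$ be the power of $2$ such that $(a+1)/2<p\leq a+1$. For $c\in(\ZZ/p\ZZ)^d$, let $V_c$ be the convolution with kernel
\begin{equation}
v_c(s)=p^{-d}\,\Phi(s)\cos\frac{2\pi\scal{c}{s}}{p},
\quad\text{where}\quad\Phi(s)=\prod_{j=1}^d\max\Big\{0,1-\frac{|s_j|}{p}\Big\}.
\end{equation}
The $2p^d$ operators $\pm V_c$ satisfy the assumptions of Proposition~\ref{p:bank} with
\begin{equation}
\gamma=2(2+\log_2k)\quad\text{and}\quad
\Gamma=\frac12\Big(\frac p2\Big)^{d/2}\geq\frac{\sqrt k}{2\cdot 8^{d/2}}.
\end{equation}
\end{example}

\begin{remark}
The numbers of channels in Proposition~\ref{p:bank} grow geometrically from one layer to the next. This is needed only to obtain an open set. The composition of $m-1$ blocks $x\mapsto\sum_cV_c\,\rho(x+\beta_c)$ already satisfies $\vartheta_m\geq\Gamma^{m-1}$ and $L_m\leq\gamma^{m-1}$. For the bank of Example~\ref{ex:fejer}, it has at most $2k$ channels in each layer.
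\end{remark}

\section{Limits on the gain from shared biases}
\label{sec:5}

We now show that, outside a null set of weights, no choice of widths or filters produces a larger power of $k$.

\begin{theorem}
\label{t:up}
In Model~\ref{m:1}, suppose that $N_1,\ldots,N_{m-1}\geq 2$, and set $n=(4ma)^d\leq(2m)^dk$. Then the following hold on an open set of weights of full Lebesgue measure:
\begin{enumerate}
\item
$\vartheta_m<2^{d/2}\,(14\sqrt n)^{m-1}\,(2+\log_2n)^{m(m-1)(m-2)/2}\,L_m$.
\item
$\vartheta_m<(4k)^mL_m$.
\end{enumerate}
\end{theorem}

The idea of the proof is to use an input with random signs and very rapidly increasing magnitudes. Each neuron then follows the sign of the largest input that it sees, and the pattern of each channel is random. On a window of $n$ sites, a random pattern has a correlation of order $1/\sqrt n$ with any prescribed one, and the biases can switch off the channels in which this correlation has the wrong sign. For one hidden layer, this suffices and no weights need to be excluded.

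\begin{proposition}
\label{p:two}
In Model~\ref{m:1} with $m=2$, we have $\vartheta_2\leq 7\cdot 8^{d/2}\sqrt k\,L_2$ for all numbers of channels and all weights.
\end{proposition}

In a deep network, the first layer can destroy the signs which the next ones need. We prevent this by adding a much larger periodic signal to the input. Each layer can then switch randomly on its own residue class of sites, while it acts affinely on the classes reserved for the other layers. A period which is polylogarithmic in $k$ turns out to be enough.

Theorems~\ref{t:low} and \ref{t:up} immediately yield the following.

\begin{corollary}
Let $G(m,d,k)$ be the supremum, over all numbers of channels with $N_1,\ldots,N_{m-1}\geq 2$, of the essential supremum of $\vartheta_m/L_m$ over the weights. Then the following hold:
\begin{enumerate}
\item
There exist constants $c>0$ and $C>0$, depending only on $(m,d)$, such that
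\begin{equation}
c\,\frac{k^{(m-1)/2}}{(\log k)^{m-1}}\leq G(m,d,k)\leq C\,k^{(m-1)/2}(\log k)^{m(m-1)(m-2)/2}.
\end{equation}
\item
$2^{-1-d/2}(\sqrt5-1)^{m-1}\leq G(m,d,k)\leq(4k)^m$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The certificate $\vartheta_m$ is the best bias-independent one for fully connected ReLU networks, but not for convolutional ones. At fixed depth and dimension, with at least two channels in each hidden layer, and up to logarithms and a null set of weights, the largest possible improvement is the square root of the kernel size per hidden layer. No slope-based method can achieve any part of it. Three questions remain open. We have not determined the exact powers of $\log k$. We do not know whether Theorem~\ref{t:up} extends to all weights when $m\geq 3$. Finally, Proposition~\ref{p:rm} gives a computable improvement only for repeated filters, and it would be useful to have one for general weights.

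\appendix

\section{Technical lemmas}

Throughout the appendices, $h=m-1$ and $n=(4ma)^d$. A \emph{cell} is a translate $K$ of $\{1,\ldots,2ma\}^d$ in $\ZZ^d$. Its \emph{window} is $B=K+\{-ma,\ldots,ma\}^d$, which is a cube with $n$ sites. Random signs are uniformly distributed on $\{-1,1\}$, and $\sign0=0$.

\begin{lemma}
\label{l:loc}
For a cell $K$ with window $B$, $J(\lambda)1_K$ depends only on the values of $\lambda$ at sites in $B$. Moreover, $\|J(\lambda)\|\leq 2^{d/2}\sup_K\|J(\lambda)1_K\|$.
\end{lemma}
\begin{proof}
Each $W_i$ enlarges supports by at most $a$ in each direction. This gives the first claim and shows that $J(\lambda)1_Kz$ is supported in $B$. Tile $\ZZ^d$ by a grid of cells. Each site lies in $2^d$ of their windows, and hence $\|J(\lambda)z\|^2\leq 2^d\sum_K\|J(\lambda)1_Kz\|^2$. Since $\sum_K\|1_Kz\|^2=\|z\|^2$, the second claim follows.
\end{proof}

\begin{lemma}
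\label{l:maj}
Let $I$ be a set with $1\leq|I|\leq n$, let $(\varepsilon_r)_{r\in I}$ be independent random signs, let $\lambda\in\{-1,1\}^I$, and set $\zeta=\sign\sum_{r\in I}\lambda_r\varepsilon_r$. Then $\EE\zeta=0$ and $\EE(\zeta\varepsilon_r)=\kappa\lambda_r$ for every $r\in I$, where $\kappa\geq 1/\sqrt{3n}$ depends only on $|I|$.
\end{lemma}
\begin{proof}
Set $Y=\sum_r\lambda_r\varepsilon_r$. By symmetry, $\EE\zeta=0$ and $\EE(\zeta\lambda_r\varepsilon_r)=\EE|Y|/|I|$. We have $\EE Y^2=|I|$ and $\EE Y^4\leq 3|I|^2$. As in the usual proof of Khintchine's inequality, H\"older's inequality gives $\EE|Y|\geq(\EE Y^2)^{3/2}/(\EE Y^4)^{1/2}\geq\sqrt{|I|/3}$.
\end{proof}

\begin{notation}
\label{n:F}
Fix a cell $K$ with window $B$, a unit vector $z\in\HH_0$ supported in $K$, and a unit vector $y\in\HH_m$. The linear form $\ell(t)=\sum_{j=1}^d(4ma)^{j-1}t_j$ is injective on $B$. Set $s^*=(a,\ldots,a)$ and $\Delta_s=\ell(s^*)-\ell(s)$ for $s\in S$. Then $0\leq\Delta_s\leq n/m$, and $\Delta_s=0$ only if $s=s^*$.

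The \emph{index} of site $t$ in layer $i$ is $r=\ell(t)+i\ell(s^*)$, the input being layer $0$. A neuron of index $r$ thus reads sites of indices $r-\Delta_s$ in the previous layer. Let $R_i$ be the set of the $n$ indices of the sites of $B$ in layer $i$.

Given bounded functions $\lambda_i\colon\{1,\ldots,N_i\}\times\ZZ\to\RR$, $1\leq i\leq h$, assign to each neuron the value of $\lambda_i$ at its channel and index, and set $F(\lambda)=\scal{y}{J(\lambda)z}$. Since $\ell$ is injective on $B$, every assignment of values to the neurons with sites in $B$ arises in this way. Expanding the product gives coefficients $g(c,r)$, independent of $\lambda$, such that
\begin{equation}
\label{e:F}
F(\lambda)=\sum_{r\in\mathcal R}\;\sum_{c_1,\ldots,c_h}g(c,r)\prod_{i=1}^h\lambda_i(c_i,r_i),
\end{equation}
where $\mathcal R=\{r\in R_1\times\cdots\times R_h\mid r_1\leq\cdots\leq r_h<r_1+n\}$.
\end{notation}

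We describe inputs of very different magnitudes by means of an ordered vector space. Let $\mathcal E$ be the space of finite real linear combinations of symbols $\omega_q$, where $q\in\ZZ\cup\{-\infty,\infty\}$, and let $[v]_q$ be the coefficient of $\omega_q$ in $v$. We declare $v\neq 0$ to be positive if its nonzero coefficient with the largest $q$ is positive. This is a total order. Given $Z_0\colon\ZZ\to\mathcal E^{N_0}$ and thresholds $\tau_{i,c}\in\mathcal E$, the associated \emph{formal run} is defined, for $1\leq i\leq h$, by
\begin{equation}
\label{e:run}
\begin{gathered}
U_i(r)=\sum_{s\in S}A_{i,s}Z_{i-1}(r-\Delta_s),\qquad
\chi_i(c,r)=\begin{cases}1,&\text{if }U_{i,c}(r)>\tau_{i,c};\\0,&\text{otherwise,}\end{cases}\\
Z_{i,c}(r)=\chi_i(c,r)\big(U_{i,c}(r)-\tau_{i,c}\big).
\end{gathered}
\end{equation}

\begin{lemma}
\label{l:run}
Every formal run satisfies $|F(\chi)|\leq L_m$.
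\end{lemma}
\begin{proof}
In each layer $i$, consider the sites at $\ell^\infty$ distance at most $(m-i)a$ from $B$. They are finite in number and read only sites of the same kind in layer $i-1$. The elements $U_{i,c}(r)-\tau_{i,c}$ at the corresponding neurons involve finitely many symbols. Give these symbols positive values which increase sufficiently fast with $q$, and give the others the value $0$. This defines a linear form $\psi\colon\mathcal E\to\RR$ that preserves the sign of each of those elements.

Take $b_{i,c}=-\psi(\tau_{i,c})$. Take $x(t)=\psi(Z_0(\ell(t)))$, componentwise, within distance $ma$ of $B$, and $x(t)=0$ elsewhere. By induction on $i$, at each neuron $(i,c,t)$ under consideration, $u_{i,c}(t)=\psi(U_{i,c}(r))$, where $r$ is its index. Hence $\chi$ agrees on $B$ with an attainable pattern. We conclude by Lemma~\ref{l:loc} and Proposition~\ref{p:att}.
\end{proof}

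The next lemma is the core of Theorem~\ref{t:up}. The layers in $P$ are confined to a single index, and each of the others is confined to a residue class of its own.

\begin{lemma}
\label{l:key}
Suppose that $N_1,\ldots,N_h\geq 2$ and that the weights are algebraically independent over $\mathbb Q$. Let $Q\geq 1$ be an integer, let $j_1,\ldots,j_h\in\{0,\ldots,Q-1\}$, and let $P\subset\{1,\ldots,h\}$ be such that $j_i\neq j_l$ whenever $i\notin P$ and $l\neq i$. Let $(p_i)_{i\in P}$ be a nondecreasing family of integers with $p_i\equiv j_i\pmod Q$. Set $\pi_i=\max\{p_l\mid l\in P,\ l\leq i\}$, with $\max\varnothing=-\infty$, and
\begin{equation}
\label{e:I}
I_i=\begin{cases}
\{p_i\},&\text{if }i\in P;\\
\{r\in R_i\mid r\equiv j_i\ (\mathrm{mod}\ Q),\ r>\pi_i\},&\text{if }i\notin P.
\end{cases}
\end{equation}
Suppose that, for every $i$, $|\lambda_i|\leq 1$ and $\lambda_i(c,r)=0$ whenever $r\notin I_i$. Then
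\begin{equation}
\label{e:key}
|F(\lambda)|\leq 4^{|P|}\big(8\sqrt{3n}\big)^{h-|P|}L_m.
\end{equation}
\end{lemma}
\begin{proof}
All congruences in this proof are modulo $Q$. We may assume that the sets $I_i$ are nonempty.

\smallskip\noindent\emph{Step 1: Reduction.}
Split each $\lambda_i$ into its restriction to channel $1$ and the remainder. Since $N_i\geq 2$, each part vanishes on some channel. This writes $F(\lambda)$ as a sum of $2^h$ terms. It is therefore enough to prove that
\begin{equation}
\label{e:key2}
|F(\lambda)|\leq 2^{|P|}\big(4\sqrt{3n}\big)^{h-|P|}L_m
\end{equation}
when each $\lambda_i$ vanishes on a channel $o_i$, which we call the \emph{carrier} of layer $i$. As $F$ is affine in each value of $\lambda$, we may also assume that $\lambda_i(c,r)\in\{-1,1\}$ for $c\neq o_i$ and $r\in I_i$.

\smallskip\noindent\emph{Step 2: A family of formal runs.}
The sets $(I_i)_{i\notin P}$ are pairwise disjoint. Let the $\varepsilon_r$ be independent random signs for $r$ in their union, and let $\varepsilon_r=1$ elsewhere. Let input channel $o_0=1$ receive
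\begin{equation}
X(r)=(r\bmod Q)\,\omega_\infty+\varepsilon_r\omega_r,
\end{equation}
and let the other input channels receive $0$. In every formal run, $[Z_{i,c}(r)]_\infty=\rho([U_{i,c}(r)-\tau_{i,c}]_\infty)$. Hence $[U_{i,c}(r)]_\infty$ is $Q$-periodic in $r$. Let $M_{i,c}$ be the least integer larger than its maximum modulus. We use thresholds of four types:
\begin{equation}
\begin{array}{ll}
\text{\emph{on}:}&\tau_{i,c}=-M_{i,c}\,\omega_\infty;\\
\text{\emph{off}:}&\tau_{i,c}=M_{i,c}\,\omega_\infty;\\
\text{\emph{live}, for }i\notin P\text{:}&\tau_{i,c}=[U_{i,c}(j_i)]_\infty\,\omega_\infty;\\
\text{\emph{pinned}, for }i\in P\text{:}&\tau_{i,c}=U_{i,c}(p_i)\pm\omega_{-\infty}.
\end{array}
\end{equation}
The first two types give the constant patterns $1$ and $0$. The carriers are always on. The facts in Steps 3 and 4 hold regardless of the types of the other channels.

\smallskip\noindent\emph{Step 3: Leading coefficients.}
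Since $\Delta_s\geq 0$, induction on $i$ shows that, for integers $q$,
\begin{equation}
\label{e:causal}
[U_{i,c}(r)]_q=0\ \text{ if }q>\max\{r,\pi_{i-1}\},\qquad
[\tau_{i,c}]_q=0\ \text{ if }q>\pi_i.
\end{equation}
Thus, if $r>\pi_{i-1}$, only the tap $s^*$ contributes to $[U_i(r)]_r$, and no threshold does. By induction,
\begin{equation}
\label{e:lead}
[U_{i,c}(r)]_r=\varepsilon_r\,w_{i,c}(r)\qquad(r>\pi_{i-1}),
\end{equation}
where $w_{i,c}(r)$ is the $(c,1)$ entry of
$A_{i,s^*}\operatorname{Diag}(\chi_{i-1}(\cdot,r))A_{i-1,s^*}\cdots\operatorname{Diag}(\chi_1(\cdot,r))A_{1,s^*}$.

Next, we claim that
\begin{equation}
\label{e:nondeg}
\begin{gathered}
{}[U_{i,c}(r)]_r\neq 0,\qquad
[U_{i,c}(r)-U_{i,c}(r')]_r\neq 0\ \text{ if }r\neq r',\\
[U_{i,c}(r)-U_{i,c}(r')]_\infty\neq 0\ \text{ if }r\not\equiv r'.
\end{gathered}
\end{equation}
Freeze the patterns, the types, the signs, and the integers $M_{l,c}$ of the run. Then \eqref{e:run} and the formulas for the thresholds express each quantity in \eqref{e:nondeg} as a polynomial in the weights with integer coefficients. Evaluate this polynomial at the point where, for every $l$, column $o_{l-1}$ of $A_{l,s^*}$ consists of ones and all the other weights are zero. Since the frozen patterns of the carriers equal $1$, $U_{i,c}(r)$ becomes $X(r)$ plus a multiple of $\omega_\infty$ which does not depend on $r$. The three quantities become $\varepsilon_r$, $\varepsilon_r$, and $(r\bmod Q)-(r'\bmod Q)$. The polynomials are therefore nonzero, and algebraic independence yields \eqref{e:nondeg}.

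\smallskip\noindent\emph{Step 4: The patterns.}
Let channel $c$ of layer $l$ be live or pinned, and set $v=U_{l,c}(r)-\tau_{l,c}$. By \eqref{e:causal}--\eqref{e:nondeg}, there are three cases.
\begin{itemize}
\item[(a)]
If $r\not\equiv j_l$, the sign of $v$ is that of $[v]_\infty\neq 0$. It depends only on the residue of $r$.
\item[(b)]
If $r\equiv j_l$ and $r>\pi_l$, the sign of $v$ is that of $[v]_r=\varepsilon_rw_{l,c}(r)\neq 0$.
\item[(c)]
If $r\equiv j_l$ and $r\leq\pi_l$, then $v$ involves only symbols $\omega_q$ with $q\leq\pi_l$.
\end{itemize}
Let $i\notin P$. In every earlier layer, the class of $j_i$ falls under (a). Hence $w_{i,c}$ is a nonzero constant on $I_i$, whose sign we denote by $\sigma_{i,c}$. Let $\chi^\circ_i(c,\cdot)$ be the pattern that channel $c$ has if it is made live. By (b),
\begin{equation}
\label{e:live}
\chi_i^\circ(c,r)=\frac{1+\sigma_{i,c}\varepsilon_r}{2}\qquad(r\in I_i).
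\end{equation}

\smallskip\noindent\emph{Step 5: Random choice of the thresholds.}
Let $\eta_1,\ldots,\eta_h$ be further independent random signs. We fix the thresholds of the channels $c\neq o_i$ layer by layer. If $i\in P$, take
\begin{equation}
\tau_{i,c}=U_{i,c}(p_i)-\eta_i\lambda_i(c,p_i)\,\omega_{-\infty}.
\end{equation}
If $i\notin P$, set $\zeta_{i,c}=\sign\sum_{r\in I_i}\lambda_i(c,r)\varepsilon_r$, and make the channel live if $\eta_i\sigma_{i,c}\zeta_{i,c}=1$ and off otherwise.

Fix $i\notin P$. We claim that changing $\varepsilon$ on $I_i$ changes neither $\chi_1,\ldots,\chi_{i-1}$, nor the signs $\sigma_{i,c}$, nor $\chi_i^\circ(c,r)$ for $r\notin I_i$. Let $l\leq i$, and suppose inductively that the patterns, types, and integers $M$ of the layers before $l$ are unchanged. With these frozen, the run acts separately on the coefficient of each symbol. Hence only the coefficients $[U_{l,c}(r)]_q$ with $q\in I_i$ can change. In particular, $M_{l,c}$ is unchanged. So is $w_{l,c}$, which is a function of the earlier patterns.

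If $l<i$, the types in layer $l$ are unchanged, because $I_l\cap I_i=\varnothing$. In addition, none of the coefficients which decide the sign in (a)--(c) has $q\in I_i$, since $j_l\neq j_i$ and $\pi_l\leq\pi_i<\min I_i$. Hence $\chi_l$ is unchanged and the induction proceeds. If $l=i$, the same three cases show that $\chi_i^\circ(c,r)$ is unchanged for $r\notin I_i$. This proves the claim.

Set $\xi_i=\eta_i$ if $i\in P$, and $\xi_i=(\eta_i,\varepsilon|_{I_i})$ otherwise. These variables are independent. Since $\eta_i$ is not used before layer $i$, the claim shows that $\chi_i$ is a function of $\xi_1,\ldots,\xi_i$.

\smallskip\noindent\emph{Step 6: Averaging.}
Let $\EE_i$ denote the expectation over $\xi_i$ alone. We show that
\begin{equation}
\label{e:mean}
\EE_i(\eta_i\chi_i)=\beta_i\lambda_i,
\end{equation}
where $\beta_i$ is deterministic, $\beta_i=1/2$ if $i\in P$, and $\beta_i\geq 1/(4\sqrt{3n})$ otherwise. Both sides vanish on the carrier, so let $c\neq o_i$.

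Suppose that $i\in P$. Then $\chi_i(c,p_i)=(1+\eta_i\lambda_i(c,p_i))/2$. For $r\neq p_i$, the second assertion in \eqref{e:nondeg} shows that $\chi_i(c,r)$ does not depend on $\eta_i$. This gives \eqref{e:mean}.

Suppose that $i\notin P$. The average of $\eta_i\chi_i(c,r)$ over $\eta_i$ is $\sigma_{i,c}\zeta_{i,c}\chi_i^\circ(c,r)/2$. We now average over $\varepsilon|_{I_i}$, using Step 5 and Lemma~\ref{l:maj}. The result is $0$ if $r\notin I_i$. If $r\in I_i$, it is $\EE(\zeta_{i,c}\varepsilon_r)/4=\kappa\lambda_i(c,r)/4$, by \eqref{e:live}. This gives \eqref{e:mean} again.

Finally, $F$ is linear in each layer. Integrating successively over $\xi_h,\ldots,\xi_1$, we obtain
\begin{equation}
\EE\big(\eta_1\cdots\eta_hF(\chi)\big)=\beta_1\cdots\beta_hF(\lambda).
\end{equation}
By Lemma~\ref{l:run}, the left-hand side has modulus at most $L_m$. This proves \eqref{e:key2}.
\end{proof}

\section{Proofs of the main results}

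\subsection{Proof of Example~\ref{ex:1}}
\label{ss:ex1}

We check that the bank $(\Id,-\Id,D,-D)$ satisfies conditions (i) and (ii) of Proposition~\ref{p:bank} with $\gamma=\varphi$ and $\Gamma=2$.

(i): For nested sets, $\sum_cV_c1_{E_c}z=f+Dg$, where $f=\pm1_Ez$ and $g=\pm1_{E'}z$ for some sets $E$ and $E'$. Since $\|D\|\leq 1$,
\begin{equation}
\label{e:gold}
\|f+Dg\|^2\leq\|f\|^2+\|g\|^2+\sum_{t\in\ZZ}\big(f(t)g(t+1)-f(t+1)g(t)\big).
\end{equation}
The term associated with two adjacent sites $t$ and $t'$ has modulus at most $|z(t)z(t')|$, and it vanishes if both lie in $E\cap E'$. If only $t$ lies in $E\cap E'$, bound it by $(z(t)^2/\varphi+\varphi z(t')^2)/2$. If neither does, bound it by $\varphi(z(t)^2+z(t')^2)/2$. The total coefficient of $z(t)^2$ in \eqref{e:gold} is then at most $2+1/\varphi=\varphi^2$ on $E\cap E'$, and at most $1+\varphi=\varphi^2$ elsewhere.

(ii): Let $e$ be the $4$-periodic sequence $(1,1,-1,-1)$ and set $e'(t)=e(t-1)$. Then $De'=e$. Take $\mu_1=1$, $\mu_2=0$, $\mu_3=\rho(ee')$, and $\mu_4=\rho(-ee')$. We get $\sum_cV_c(\mu_ce)=e+De'=2e$.

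In the network, $J(\lambda)$ is a product of $m-1$ operators of the form $z\mapsto\sum_cV_c(\lambda_i(c,\cdot)z)$, each of norm at most $2$. Taking $\lambda_i(c,\cdot)=\mu_c$ and testing on the restrictions of $e$ to long intervals, we obtain $\vartheta_m=2^{m-1}$. If $\lambda$ is attainable, the active sets in each layer are superlevel sets of one signal, and hence nested. Thus, Proposition~\ref{p:att} gives $L_m\leq\varphi^{m-1}$.

\subsection{Proof of Proposition~\ref{p:att}}

Let $x$ be bounded and let $z$ be finitely supported. Along the segment $x+\alpha z$, $0\leq\alpha\leq 1$, only finitely many of the quantities $u_{i,c}(t)+b_{i,c}$ vary, and they are continuous and piecewise affine in $\alpha$. Subdivide $[0,1]$ so that, on each open subinterval, each of them either vanishes identically or does not vanish. On such a subinterval, the derivative of $T_b(x+\alpha z)$ is $J(\lambda)z$ for an attainable $\lambda$. By integration, $L_m$ is at most the stated supremum.

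Conversely, let $\lambda$ be attained at $(x,b)$ and let $z$ be finitely supported. Define $b'$ by subtracting $\delta^{m-i}$ from each entry of $b_i$, where $\delta>0$ is small. This changes $u_i$ by $O(\delta^{m-i+1})$. Hence, at the finitely many neurons that $z$ can influence, the new value of $u_{i,c}(t)+b'_{i,c}$ is strictly positive if $\lambda_i(c,t)=1$ and strictly negative otherwise. Therefore $T_{b'}(x+\alpha z)-T_{b'}x=\alpha J(\lambda)z$ for small $\alpha$, and $\|J(\lambda)z\|\leq L_m\|z\|$. The conclusion follows by density.

\subsection{Proof of Theorem~\ref{t:low}}

Apply Proposition~\ref{p:bank} to the bank of Example~\ref{ex:fejer} or to that of Section~\ref{ss:ex1}, whichever has the larger ratio $\Gamma/\gamma$. In the second case, let $D$ act along the first coordinate of $\ZZ^d$. Conditions (i) and (ii) then hold line by line, with $\Gamma/\gamma=2/\varphi=\sqrt5-1$. The last assertion follows from Remark~\ref{r:slope}.

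\subsection{Proof of Proposition~\ref{p:bank}}

Fix $\delta>0$ such that $\Gamma^h-\delta>2^{-1/2}\Gamma^h$ and $(\gamma+\delta)^h+\delta<2^{1/2}\gamma^h$. For $i=1,\ldots,h$, choose successively an integer $G_i\geq 1$ such that
\begin{equation}
\label{e:G}
\frac{n^2kN_{i-1}}{G_i}\sum_{c=1}^N\|V_c\|\leq\delta,
\end{equation}
and set $N_i=G_iN$. Label the channels of layer $i$ by pairs $(g,c)$, where $g\in\{1,\ldots,G_i\}$ is called the group and $c\in\{1,\ldots,N\}$.

\smallskip\noindent\emph{Reference weights.}
Let $\overline W_1$ copy the input to every channel. For $2\leq i\leq m$, let every channel of $\overline W_iz$ equal $G_{i-1}^{-1}\sum_{g,c}V_cz_{g,c}$. For these weights, $J(\lambda)$ becomes
\begin{equation}
\overline J(\lambda)=M_h\cdots M_1,\quad\text{where}\quad
M_iz=\frac1{G_i}\sum_{g=1}^{G_i}\sum_{c=1}^NV_c\big(\lambda_i((g,c),\cdot)\,z\big).
\end{equation}
There is a neighborhood $\mathcal U$ of the reference weights on which $\|J(\lambda)-\overline J(\lambda)\|\leq\delta$ for every $\lambda$ with values in $[0,1]$. If $\lambda_i((g,c),\cdot)=\mu_c$, then $\overline J(\lambda)e=\Gamma^he$. Truncating $e$ to a large cube alters this identity only within distance $ma$ of the boundary, and hence $\|\overline J(\lambda)\|\geq\Gamma^h$. It follows that $\vartheta_m\geq\Gamma^h-\delta$ on $\mathcal U$.

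\smallskip\noindent\emph{The open set.}
The weights feeding one channel of hidden layer $i$ form a vector in $\RR^{kN_{i-1}}$, which we call its filter. All the reference filters of that layer coincide. Near this common filter, choose $G_i$ points in general position and small open balls $O_{i,1},\ldots,O_{i,G_i}$ around them, so that any $kN_{i-1}$ vectors taken from distinct balls are linearly independent. Let $\mathcal O$ be the set of weights for which the filter of each channel $(g,c)$ of layer $i$ lies in $O_{i,g}$, and $W_m$ lies in a small open ball around $\overline W_m$. This set is nonempty and open, and we can arrange that $\mathcal O\subset\mathcal U$.

\smallskip\noindent\emph{The bound on $L_m$.}
Take weights in $\mathcal O$, an attainable pattern $\lambda$, and a cell $K$ with window $B$. Fix a hidden layer $i$ and two sites $t$ and $t'$ in $B$. The difference $u_{i,(g,c)}(t)-u_{i,(g,c)}(t')$ is the scalar product of the filter of $(g,c)$ with a vector $v$ which does not depend on $(g,c)$, namely the difference of the two patches read at $t$ and $t'$. If $v=0$, all these differences vanish. If $v\neq 0$, the hyperplane $v^\perp$ meets fewer than $kN_{i-1}$ of the balls, and $\scal{\cdot}{v}$ has constant sign on each of the others.

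There are at most $n^2$ pairs $(t,t')$. Hence, in all but at most $n^2kN_{i-1}$ groups, the $N$ channels rank the sites of $B$ in the same way, ties included. In such a group, the sets of active sites in $B$ are nested, whatever the biases. By (i) and \eqref{e:G}, the operators $M_i$ associated with $\lambda1_B$ have norm at most $\gamma+\delta$. Consequently,
\begin{equation}
\|J(\lambda)1_K\|=\|J(\lambda1_B)1_K\|\leq(\gamma+\delta)^h+\delta.
\end{equation}
Lemma~\ref{l:loc} and Proposition~\ref{p:att} yield $L_m\leq 2^{d/2}((\gamma+\delta)^h+\delta)<2^{(d+1)/2}\gamma^h$.

\subsection{Proof of Proposition~\ref{p:rm}}

This is the dyadic argument of Rademacher and Menshov. Relabel so that $E_1\supset\cdots\supset E_N$. For each site $t$, the set $\{c\mid t\in E_c\}$ is an initial segment of $\{1,\ldots,N\}$. The binary expansion of its length splits it into dyadic intervals $\{j2^l+1,\ldots,(j+1)2^l\}$, at most one for each integer $l\in[0,\log_2N]$. For a dyadic interval $I\subset\{1,\ldots,N\}$, let $E_I$ be the set of sites whose splitting contains $I$, and set $V_I=\sum_{c\in I}V_c$. Then
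\begin{equation}
\sum_{c=1}^NV_c1_{E_c}=\sum_l\sum_{|I|=2^l}V_I1_{E_I}.
\end{equation}
Fix $l$ and set $C=\sup_\omega\sum_c|\widehat v_c(\omega)|$. The intervals of length $2^l$ are disjoint, so the frequency responses of the corresponding $V_I$ satisfy $\sum_I|\widehat v_I|^2\leq C^2$. The corresponding sets $E_I$ are disjoint too. By Plancherel's identity and the Cauchy--Schwarz inequality,
\begin{equation}
\bigg\|\sum_{|I|=2^l}V_I1_{E_I}z\bigg\|^2\leq C^2\sum_{|I|=2^l}\|1_{E_I}z\|^2\leq C^2\|z\|^2.
\end{equation}
It remains to sum over the at most $1+\log_2N$ values of $l$.

\subsection{Proof of Example~\ref{ex:fejer}}

Since $p-1\leq a$, the kernels are supported in $S$. The transform $\widehat\Phi$ is a product of Fej\'er kernels. It is nonnegative and, for $j\in\ZZ^d$, $\widehat\Phi(2\pi j/p)$ equals $p^d$ if $j\in p\ZZ^d$ and $0$ otherwise. Hence
\begin{equation}
\widehat v_c(\omega)=\frac{\widehat\Phi(\omega-2\pi c/p)+\widehat\Phi(\omega+2\pi c/p)}{2p^d}\geq 0.
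\end{equation}
Moreover, $\sum_cv_c=\Phi1_{p\ZZ^d}=1_{\{0\}}$, so that $\sum_c\widehat v_c=1$. Proposition~\ref{p:rm}, applied to the operators $\pm V_c$, gives condition (i) with the constant $2(1+\log_2(2p^d))\leq\gamma$.

For condition (ii), recall the Rudin--Shapiro polynomials \cite{Rudi59}. They are defined by $P_0=Q_0=1$, $P_{j+1}=P_j+\xi^{2^j}Q_j$, and $Q_{j+1}=P_j-\xi^{2^j}Q_j$. Each of $P_j$ and $Q_j$ has $2^j$ coefficients, all in $\{-1,1\}$, and $|P_j|^2+|Q_j|^2=2^{j+1}$ on the unit circle. Take $2^j=p$, extend the coefficients of $P_j$ periodically, and let $e$ be the $d$-fold tensor power of this sequence. The discrete Fourier coefficients of $e$ have modulus at most $(2/p)^{d/2}$. Taking real parts in its Fourier expansion, we get $e=\sum_ce_c$, where $e_c$ is a real sinusoid of frequency $2\pi c/p$ and $|e_c|\leq(2/p)^{d/2}$.

We have $V_ce_c=\kappa_ce_c$, where $\kappa_c=\widehat v_c(2\pi c/p)\in\{1/2,1\}$. Set $f_c=\Gamma e_c/\kappa_c$, so that $|f_c|\leq 1$. Assign the multiplier $\rho(f_ce)$ to $V_c$ and $\rho(-f_ce)$ to $-V_c$. The sum in (ii) is then $\sum_cV_cf_c=\Gamma e$. Finally, $p>(2a+1)/4$ yields the lower bound on $\Gamma$.

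\subsection{Proof of Theorem~\ref{t:up}}

The constant $\vartheta_m$ is continuous in the weights. The constant $L_m$ is a supremum of continuous functions of the weights, and hence it is lower semicontinuous. The two strict inequalities therefore define an open set. Almost all weights are algebraically independent over $\mathbb Q$, so it suffices to prove the inequalities for such weights. For them $L_m\geq\|W_m\cdots W_1\|>0$, since the constant pattern $1$ is attainable.

\smallskip
(i): We use Notation~\ref{n:F} and bound $F(\lambda)$ for $|\lambda|\leq 1$. To this end, we partition $\mathcal R$ into pieces to which Lemma~\ref{l:key} applies.

Set $q(0)=1$. For an integer $v$ with $0<v<n$, let $q(v)$ be the least positive integer that does not divide $v$. For $q\geq 2$, set $D_q=\lcm(1,\ldots,q-1)$. Then
\begin{equation}
\label{e:q}
q(v)=q\quad\Longleftrightarrow\quad D_q\mid v\ \text{ and }\ q\nmid v.
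\end{equation}
By \cite{Nair82}, $\lcm(1,\ldots,j)\geq 2^j$ for $j\geq 7$. Checking $j\leq 6$ directly, we get $D_q\geq 2^{q-2}$ for every $q\geq 2$. Hence $q(v)\leq q_0$, where $q_0=2+\log_2n$.

The \emph{label} of a tuple $r\in\mathcal R$ consists of the following data:
\begin{itemize}
\item the integers $q_{il}=q(r_l-r_i)$, for $1\leq i<l\leq h$;
\item the residues $j_i=r_i\bmod Q$, where $Q=\prod_{i<l}q_{il}$;
\item the values $p_i=r_i$ for $i\in P$, where $P=\{i\mid r_i=r_l\text{ for some }l\neq i\}$.
\end{itemize}
Fix a label that occurs. If $i\notin P$ and $l\neq i$, the integer attached to this pair divides $Q$ but not $r_l-r_i$, and so $j_i\neq j_l$. The label thus satisfies the assumptions of Lemma~\ref{l:key}. Define the sets $I_i$ by \eqref{e:I}. We claim that $r\in\mathcal R$ has this label if and only if
\begin{equation}
\label{e:label}
r_i\in I_i\ \text{ for every }i,\qquad\text{and}\qquad
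r_i\equiv r_l\ (\mathrm{mod}\ D_{q_{il}})\ \text{ whenever }q_{il}\geq 2.
\end{equation}
Necessity follows from \eqref{e:q} and from the fact that $r$ is nondecreasing, which forces $r_i>\pi_i$ for $i\notin P$. Conversely, \eqref{e:label} fixes the values on $P$, and hence the equalities required by $q_{il}=1$. It also fixes the residues modulo $Q$, so that $q_{il}\nmid r_l-r_i$ whenever $q_{il}\geq 2$. Sufficiency then follows from \eqref{e:q}.

Let $\varsigma$ be a $D$-periodic sequence whose values on one period are independent random signs. The characteristic function of the condition $r_i\equiv r_l\pmod D$ is $\EE(\varsigma(r_i)\varsigma(r_l))$. Use an independent such sequence for each congruence in \eqref{e:label}, and absorb the signs and the factors $1_{I_i}$ into the $\lambda_i$. The contribution of the label to \eqref{e:F} becomes an average of values $F(\lambda')$, where $|\lambda'_i|\leq 1$ and $\lambda'_i$ vanishes outside $I_i$. By \eqref{e:key}, its modulus is at most
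\begin{equation}
(8\sqrt3)^h\,n^{(h-|P|)/2}L_m.
\end{equation}

It remains to count the labels. Set $H=h(h-1)/2$. There are at most $q_0^H$ families $(q_{il})$. Each of them determines $Q\leq q_0^H$, the set $P$, and the partition of $P$ according to equal values. Every class of this partition has at least two elements. There are thus at most $q_0^{Hh}$ choices for the residues and at most $n^{|P|/2}$ choices for $(p_i)_{i\in P}$. Altogether,
\begin{equation}
|F(\lambda)|\leq\big(8\sqrt{3n}\big)^h\,q_0^{H(h+1)}L_m.
\end{equation}
Take the supremum over $K$, $y$, $z$, and $\lambda$, and apply Lemma~\ref{l:loc}. Since $8\sqrt3<14$ and $H(h+1)=m(m-1)(m-2)/2$, we obtain (i).

\smallskip
(ii): Let $\lambda$ be a pattern. Expanding each $W_i$ into its $k$ taps writes $J(\lambda)$ as a sum of $k^m$ operators. Each of them is a shift followed by multiplication by a site-dependent matrix, so its norm is the supremum of the norms of these matrices. One such matrix corresponds to a single path of sites $t_0,\ldots,t_m$. It is the block of $J(\lambda')$ from input site $t_0$ to output site $t_m$, where $\lambda'_i$ is the restriction of $\lambda_i$ to $t_i$. Apply Lemma~\ref{l:key} with a cell containing $t_0$, with $z$ and $y$ supported at $t_0$ and $t_m$, with $Q=1$ and $P=\{1,\ldots,h\}$, and with $p_i$ the index of $t_i$ in layer $i$. It shows that the matrix has norm at most $4^hL_m$. Hence $\vartheta_m\leq 4^hk^mL_m<(4k)^mL_m$.

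\subsection{Proof of Proposition~\ref{p:two}}

We use Notation~\ref{n:F} with $h=1$. To bound $|F(\lambda)|$ for $|\lambda_1|\leq 1$, we may assume that $\lambda_1$ has values in $\{-1,1\}$. Hidden channels whose filter is zero do not contribute to $F$, and we discard them. Choose $v\in\RR^{N_0}$ which is not orthogonal to any nonzero row of the matrices $A_{1,s}$. For each channel $c$, let $s(c)$ minimize $\Delta_s$ among the taps for which row $c$ of $A_{1,s}$ is nonzero. This tap is unique because $\ell$ is injective on $S$. Let $\sigma_c$ be the sign of $(A_{1,s(c)}v)_c$.

Let $\eta$ and $(\varepsilon_r)_{r\in\ZZ}$ be independent random signs, and take the formal input $Z_0(r)=\varepsilon_r\omega_rv$. With threshold $0$, channel $c$ has the pattern $(1+\sigma_c\varepsilon_{r-\Delta_{s(c)}})/2$. With threshold $\omega_\infty$, it has the pattern $0$. Set
\begin{equation}
\zeta_c=\sign\sum_{r\in R_1}\lambda_1(c,r)\,\varepsilon_{r-\Delta_{s(c)}},
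\end{equation}
and use the first threshold if $\eta\sigma_c\zeta_c=1$ and the second one otherwise. By Lemma~\ref{l:maj}, $\EE(\eta\chi_1(c,r))=\kappa\lambda_1(c,r)/4$ for every $r\in R_1$, where $\kappa\geq 1/\sqrt{3n}$. Hence $\EE(\eta F(\chi))=\kappa F(\lambda)/4$, and Lemma~\ref{l:run} gives $|F(\lambda)|\leq 4\sqrt{3n}\,L_2$. Since $4\sqrt3<7$ and $n\leq 4^dk$, the result follows from Lemma~\ref{l:loc}.

\end{document}
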